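# A short proof of the consistency of the support vector machine and its bias correction in high-dimension, low-sample-size settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the two consistency theorems of Nakayama, Yata and Aoshima (2017) for the hard-margin linear support vector machine (SVM) and the bias-corrected SVM (BC-SVM). We derive both from one deterministic inequality. It is obtained by reading the margin conditions at two observations in each class: one with the smallest Lagrange multiplier and one with the largest. The proof neither solves a limiting optimization problem nor determines the set of support vectors. It treats fixed and growing sample sizes at once, and it needs no assumption on the order of the covariance traces.

## 1. Introduction

For high-dimension, low-sample-size (HDLSS) data, the SVM can be biased so strongly that it assigns nearly every new individual to one class. Let $\pi_1$ and $\pi_2$ be $d$-variate populations with means $\mu_i$ and covariance matrices $\Sigma_i$. The training data $x_1,\dots,x_N$ consist of $n_i\ge2$ observations from $\pi_i$, indexed by a set $I_i$, for $i=1,2$. A new observation $x_0$ comes from one of the two populations, and $x_0,\dots,x_N$ are independent. Put
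$$
\Delta=\|\mu_1-\mu_2\|^2>0,\qquad
\Delta_*=\Delta+\frac{\operatorname{tr}(\Sigma_1)}{n_1}+\frac{\operatorname{tr}(\Sigma_2)}{n_2},\qquad
\kappa=\frac{\operatorname{tr}(\Sigma_1)}{n_1}-\frac{\operatorname{tr}(\Sigma_2)}{n_2}.
$$
Write $e(i)$ for the probability of misclassifying $x_0\in\pi_i$. A classifier is called consistent if
$$
e(1)\to0\quad\text{and}\quad e(2)\to0\quad\text{as }d\to\infty. \tag{1}
$$

In the HDLSS literature, Hall et al. (2005) found the threshold $|\kappa|<\Delta$ for the SVM from the limiting simplex geometry of the data; see also Qiao and Zhang (2015). Chan and Hall (2009) proposed a scale adjustment. Nakayama et al. (2017), hereafter NYA, proved (1) for the SVM under milder conditions (their Theorem 1). They also introduced the BC-SVM and proved (1) for it with no restriction on $\kappa$ (their Theorem 2). Nakayama et al. (2020) treated the Gaussian kernel.

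NYA expand the dual objective, maximize the expansion and deduce the asymptotic form of every multiplier. They conclude that all observations are support vectors, and then substitute the multipliers into the formula for the intercept. Recent work on related models also goes through the convergence of the optimizer. Nakayama (2026a) uses Berge's maximum theorem for spiked models. For data with outliers, Nakayama (2026b) uses a sandwich bound and strong concavity, and then recovers the intercept from the Karush–Kuhn–Tucker (KKT) equations.

In machine learning, Vardi et al. (2022) and Frei et al. (2023, Proposition 3.3) used the KKT conditions to bound the multipliers for nearly orthogonal data. The device of examining extreme multipliers comes from that line of work. Carmichael and Marron (2017) used the KKT conditions to relate the SVM to the mean difference classifier.

Our observation is that the multipliers need not be estimated. In each class, the smallest is at most the class average and the largest is at least the class average. These two facts locate the value of the classifier at the population mean, and the bias follows by subtraction. Section 2 treats the SVM, Section 3 the BC-SVM and Section 4 the multiclass case. The proofs are in the Appendix. They use only the KKT conditions and elementary inequalities.

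## 2. SVM in HDLSS Settings

Throughout, $a=b\pm c$ means $|a-b|\le c$.

### 2.1. Hard-margin linear SVM

Let $t_j=(-1)^i$ for $j\in I_i$. The SVM is the affine function $\hat y(x)=\hat w^Tx+\hat b$ that minimizes $\|\hat w\|^2/2$ subject to $t_j\hat y(x_j)\ge1$ for $j=1,\dots,N$. It assigns $x_0$ to $\pi_1$ when $\hat y(x_0)<0$ and to $\pi_2$ otherwise.

For linearly separable data the minimizer exists. The KKT conditions (see Vapnik, 2000) then give multipliers $\hat\alpha_j\ge0$ such that
$$
\hat w=\sum_{j=1}^N\hat\alpha_jt_jx_j,\qquad \sum_{j\in I_1}\hat\alpha_j=\sum_{j\in I_2}\hat\alpha_j, \tag{2}
$$
$$
t_j\hat y(x_j)\ge1,\quad\text{with equality if }\hat\alpha_j>0. \tag{3}
$$
By (3), $\hat b$ equals the average of $t_j-\hat w^Tx_j$ over the support vectors, which is the form used by NYA. For non-separable data the classifiers may be defined arbitrarily, since we show that this event has probability tending to zero.

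### 2.2. Consistency and bias of the SVM

Let
$$
V=\max_{1\le j\le N}\operatorname{Var}\big(\|x_j-E(x_j)\|^2\big),\qquad W=\max_{i=1,2}\operatorname{tr}(\Sigma_i^2).
$$
The sample sizes may depend on $d$. We use two conditions:

**(C-i)** $\quad\eta=(NV+N^2W)/\Delta^2\to0$ as $d\to\infty$;

**(C-ii)** $\quad\limsup_{d\to\infty}|\kappa|/\Delta<1$.

For fixed $N$, (C-i) is exactly the pair of assumptions (A-i) and (A-ii) of NYA. Condition (C-ii) is their (A-iii).

Put $\mu=\mu_2-\mu_1$ and $z_j=x_j-E(x_j)$ for $j=0,\dots,N$. All the random errors are measured by
$$
\varepsilon=\max_{0\le j\le N,\ 1\le k\le N}\ \max\big\{|\mu^Tz_j|,\ |z_j^Tz_k-E(z_j^Tz_k)|\big\}.
$$
Here $E(z_j^Tz_k)$ equals $\operatorname{tr}(\Sigma_i)$ if $j=k\in I_i$, and equals $0$ if $j\ne k$.

**Lemma 1.** *We have $E(\varepsilon^2)\le(\eta+2\eta^{1/2})\Delta^2$. In particular, $\varepsilon=o_p(\Delta)$ under (C-i).*

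The next lemma is the main step. It holds for every realization of the data.

**Lemma 2.** *If $\varepsilon\le\Delta/16$, then the training data are linearly separable and, for $x_0\in\pi_i$,*
$$
\Delta_*\,\hat y(x_0)=(-1)^i\Delta+\kappa\pm44\varepsilon .
$$

Under (C-i), the two lemmas give NYA's expansion
$$
\frac{\Delta_*}{\Delta}\,\hat y(x_0)=(-1)^i+\frac{\kappa}{\Delta}+o_p(1)\quad\text{for }x_0\in\pi_i. \tag{4}
$$

**Theorem 1.** *If (C-i) and (C-ii) are met, then the SVM satisfies (1).*

**Corollary 1.** *Assume (C-i). For the SVM, $(e(1),e(2))\to(1,0)$ if $\liminf\kappa/\Delta>1$, and $(e(1),e(2))\to(0,1)$ if $\limsup\kappa/\Delta<-1$.*

**Remark 1.** Expansion (4) requires $\hat y(x_0)$ to within $o_p(\Delta/\Delta_*)$, and $\Delta/\Delta_*$ may tend to zero. Substituting multipliers known up to factors $1+o_p(1)$ gives, in general, only a remainder $o_p(1)$. A proof through the limits of the multipliers therefore needs a rate as well. Lemma 2 gives the required accuracy directly.

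### 2.3. The case of growing sample sizes

The results above already cover $N\to\infty$. In that case (C-i) is the pair (A-i′) and (A-ii′) of NYA. They additionally assume
$$
\liminf_{d\to\infty}\frac{\operatorname{tr}(\Sigma_i)}{n_i\Delta}>0\quad\text{for }i=1,2, \tag{5}
$$
which is their (A-iv). For fixed $N$, (5) follows from their standing assumptions that $\operatorname{tr}(\Sigma_i)$ has exact order $d$ and that $\Delta=O(d)$. We need none of these conditions.

For example, take Gaussian populations with identity covariance matrices and $\Delta=d/9$. Let $n_1,n_2\to\infty$ with $N=o(d^{1/2})$. Then (5) fails, whereas $\eta=81(2N+N^2)/d\to0$.

## 3. Bias-Corrected SVM

Let $\bar x_i$ and $S_i$ be the sample mean and the unbiased sample covariance matrix of class $i$. NYA's BC-SVM replaces $\hat y$ by
$$
\hat y_{BC}(x)=\hat y(x)-\frac{\hat\kappa}{\hat\Delta_*},\qquad\text{where}\quad
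\hat\kappa=\frac{\operatorname{tr}(S_1)}{n_1}-\frac{\operatorname{tr}(S_2)}{n_2},\quad
\hat\Delta_*=\|\bar x_1-\bar x_2\|^2 .
$$

**Lemma 3.** *If $\varepsilon\le\Delta/16$, then $\Delta_*\,\hat\kappa/\hat\Delta_*=\kappa\pm20\varepsilon$.*

Subtracting this from Lemma 2 shows that, when $\varepsilon\le\Delta/16$,
$$
\Delta_*\,\hat y_{BC}(x_0)=(-1)^i\Delta\pm64\varepsilon\quad\text{for }x_0\in\pi_i. \tag{6}
$$

**Theorem 2.** *If (C-i) is met, then the BC-SVM satisfies (1).*

**Remark 2.** Theorems 1 and 2 and Corollary 1 contain Theorems 1 and 2 and Corollaries 1 to 3 of NYA.

## 4. Multiclass SVMs

Consider a fixed number $g\ge3$ of populations. The one-versus-one rule runs a binary classifier on every pair of classes and chooses the class with the most wins. The following result contains Corollaries 4 and 5 of NYA.

**Corollary 2.** *If every pair of classes meets (C-i), then $e(i)\to0$ for $i=1,\dots,g$ for the multiclass BC-SVM. If every pair also meets (C-ii), the same is true for the multiclass SVM.*

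## Appendix A

We use the following division rule twice. If $\varepsilon\le\Delta/16$, $|a|\le\Delta_*$ and $|s|\le8\varepsilon$, then $\Delta_*+s\ge\Delta_*/2$, and so
$$
\Delta_*\,\frac{a+r}{\Delta_*+s}=a+\frac{\Delta_*r-as}{\Delta_*+s}=a\pm(2|r|+16\varepsilon). \tag{A.1}
$$

**Proof of Lemma 1.** We bound the square of the maximum by the sum of the squares and use the same second moments as NYA.

- Each of the $N$ terms $\|z_k\|^2-E\|z_k\|^2$ has second moment at most $V$.
- Each of the $N^2$ terms $z_j^Tz_k$ with $j\ne k$ has second moment of the form $\operatorname{tr}(\Sigma_i\Sigma_l)$, which is at most $W$ by the Cauchy–Schwarz inequality.
- Each of the $N+1$ terms $\mu^Tz_j$ has second moment of the form $\mu^T\Sigma_i\mu\le\Delta W^{1/2}$.

Hence
$$
E(\varepsilon^2)\le NV+N^2W+2N\Delta W^{1/2}\le(\eta+2\eta^{1/2})\Delta^2 .
$$
Markov's inequality gives the second claim. $\square$

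**Proof of Lemma 2.** The data are separable because, for $j=1,\dots,N$,
$$
t_j\mu^T\{x_j-(\mu_1+\mu_2)/2\}=\Delta/2+t_j\mu^Tz_j\ge\Delta/2-\varepsilon>0 .
$$
Since $\hat y$ takes both signs, $\hat w\ne0$. The common value of the two class sums in (2) is therefore positive; call it $1/\rho$. Put $p_j=\rho\hat\alpha_j$ and $f=\rho\hat y$. The weights $p_j\ge0$ sum to one in each class, and by (2) the gradient of $f$ is
$$
v=\mu+\sum_{k=1}^Np_kt_kz_k .
$$
The definition of $\varepsilon$ now gives
$$
v^T\mu=\Delta\pm2\varepsilon,\qquad |v^Tz_0|\le3\varepsilon,\qquad
t_jv^Tz_j=p_j\operatorname{tr}(\Sigma_i)\pm3\varepsilon\quad(j\in I_i). \tag{A.2}
$$
For $j\in I_i$ we have $f(\mu_i)=f(x_j)-v^Tz_j$, and hence
$$
(-1)^if(\mu_i)=t_jf(x_j)-p_j\operatorname{tr}(\Sigma_i)\pm3\varepsilon .
$$
The left side does not depend on $j$, so we may choose $j\in I_i$ in two ways.

- For the smallest weight, $p_j\le1/n_i$, and $t_jf(x_j)\ge\rho$ by (3). This bounds the left side from below.
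- For the largest weight, $p_j\ge1/n_i>0$, so $t_jf(x_j)=\rho$ by (3). This bounds the left side from above.

Together the two bounds say that
$$
(-1)^if(\mu_i)=\rho-\frac{\operatorname{tr}(\Sigma_i)}{n_i}\pm3\varepsilon,\qquad i=1,2. \tag{A.3}
$$
Add and subtract these two relations. Since $f(\mu_2)-f(\mu_1)=v^T\mu=\Delta\pm2\varepsilon$, we get
$$
2\rho=\Delta_*\pm8\varepsilon,\qquad f(\mu_1)+f(\mu_2)=\kappa\pm6\varepsilon .
$$
For $x_0\in\pi_i$, it follows from (A.2) that
$$
2f(x_0)=f(\mu_1)+f(\mu_2)+(-1)^iv^T\mu+2v^Tz_0=(-1)^i\Delta+\kappa\pm14\varepsilon .
$$
Finally, apply (A.1) to $\hat y(x_0)=2f(x_0)/(2\rho)$ with $a=(-1)^i\Delta+\kappa$. $\square$

**Proofs of Theorem 1 and Corollary 1.** In each case, $(-1)^i+\kappa/\Delta$ is bounded away from zero for large $d$. By (4), $\hat y(x_0)$ has the sign of this number with probability tending to one. The sign is $(-1)^i$ under (C-ii). It is positive for both $i$ if $\liminf\kappa/\Delta>1$, and negative for both $i$ if $\limsup\kappa/\Delta<-1$. $\square$

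**Proof of Lemma 3.** Let $q_k=1/n_i$ for $k\in I_i$. Then $\bar x_2-\bar x_1=\mu+\sum_kq_kt_kz_k$ and $\sum_kq_k=2$, so
$$
\hat\Delta_*=\Delta+2\sum_kq_kt_k\mu^Tz_k+\sum_{j,k}q_jq_kt_jt_kz_j^Tz_k=\Delta_*\pm8\varepsilon .
$$
Next, $\operatorname{tr}(S_i)$ is the average of $\|z_j-z_k\|^2/2=\operatorname{tr}(\Sigma_i)\pm2\varepsilon$ over distinct $j,k\in I_i$. Since $n_i\ge2$, this gives $\hat\kappa=\kappa\pm2\varepsilon$. Apply (A.1) with $a=\kappa$. $\square$

**Proof of Theorem 2.** By (6), $x_0$ is classified correctly whenever $64\varepsilon<\Delta$. By Lemma 1, the probability of this event tends to one. $\square$

**Proof of Corollary 2.** Let $x_0\in\pi_i$. By Theorem 2 (or Theorem 1, for the SVM) and a union bound, class $i$ wins all of its $g-1$ comparisons with probability tending to one. Every other class then has at most $g-2$ wins. $\square$

## References

Carmichael, I., Marron, J.S., 2017. Geometric insights into support vector machine behavior using the KKT conditions. arXiv:1704.00767.

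Chan, Y.-B., Hall, P., 2009. Scale adjustments for classifiers in high-dimensional, low sample size settings. *Biometrika* 96, 469–478.

Frei, S., Vardi, G., Bartlett, P.L., Srebro, N., 2023. Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. arXiv:2303.01462.

Hall, P., Marron, J.S., Neeman, A., 2005. Geometric representation of high dimension, low sample size data. *J. R. Statist. Soc. B* 67, 427–444.

Nakayama, Y., 2026a. Asymptotic properties of support vector machines in high-dimension, low-sample-size settings under a spiked model. arXiv:2609.39173.

Nakayama, Y., 2026b. Outliers and the hard-margin linear SVM in high-dimension, low-sample-size settings. arXiv:2611.13869.

Nakayama, Y., Yata, K., Aoshima, M., 2017. Support vector machine and its bias correction in high-dimension, low-sample-size settings. *J. Statist. Plann. Inference* 191, 88–100. arXiv:1702.08019.

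Nakayama, Y., Yata, K., Aoshima, M., 2020. Bias-corrected support vector machine with Gaussian kernel in high-dimension, low-sample-size settings. *Ann. Inst. Statist. Math.* 72, 1257–1286.

Qiao, X., Zhang, L., 2015. Flexible high-dimensional classification machines and their asymptotic properties. *J. Mach. Learn. Res.* 16, 1547–1572.

Vapnik, V.N., 2000. *The Nature of Statistical Learning Theory*, second ed. Springer, New York.

Vardi, G., Yehudai, G., Shamir, O., 2022. Gradient methods provably converge to non-robust networks. *Advances in Neural Information Processing Systems* 35.
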